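# The Regret Exponent of Online Model Selection under Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that knows a $d$-dimensional Bellman complete linear class can achieve $\widetilde O(d\sqrt T)$ regret over $T$ episodes. When the smallest such dimension $d_*$ in a nested family is unknown, Lee et al. (2021) obtain $\widetilde O(d_*T^{2/3})$. Earlier lower bounds do not exclude $\widetilde O(d_*\sqrt T)$. We show that the optimal exponent depends on the horizon $H$. If $\beta_H$ is the best exponent in a guarantee of the form $d_*T^{\beta}$, then

$$\frac23-\Big(\frac34\Big)^{H}\ \le\ \beta_H\ \le\ \frac23-\frac{10^{-H}}{24}.$$

Thus $2/3$ can be improved at every fixed horizon, but only by an exponentially small amount. It is already optimal when $H$ is of order $\log\log T$. The lower bound uses two classes and holds for every algorithm. It also shows that the third and fourth powers of the complexity in the instance-dependent bounds of Lee et al. cannot be lowered uniformly in $H$.

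## 1 INTRODUCTION

Bellman completeness, or zero inherent Bellman error, is a standard condition for sample-efficient reinforcement learning with linear value functions. Given a complete class of dimension $d$, ELEANOR has regret $\widetilde O(d\sqrt T)$, which is optimal in $d$ and $T$ (Zanette et al., 2020). Often the learner has only a nested family of classes and does not know the dimension $d_*$ at which completeness begins.

Lee et al. (2021) address this with the meta-algorithm Explore-Commit-Eliminate (ECE). Applied to copies of ELEANOR, it has regret $\widetilde O(d_*T^{2/3})$. In their best-in-class setting with constant gaps, it has regret $\widetilde O(T^{2/3}+d_*\sqrt T+d_*^3)$ or $\widetilde O(d_*\sqrt T+d_*^4)$, depending on its tuning.

There is good reason to expect better. ECE rules out a $d$-dimensional class by running a learner for it, which takes about $d^2$ episodes. Testing a linear model is usually much cheaper than fitting it, and earlier lower bounds force only about $d$ exploratory episodes. We ask how much an algorithm can gain by using the linear structure directly.

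**Our contributions** We show that ruling out a $d$-dimensional class can require order $d^{a_H}$ episodes at horizon $H$, where

$$a_H:=2-2(3/4)^{H-1}.$$

The construction uses the fact that a small class can be complete without describing the transitions. Two environments can therefore share the same complicated dynamics and have very different $d_*$, while differing in a single reward that is hard to reach. This gives the lower bound on $\beta_H$ (Section 5) and limits both instance-dependent regret and gap estimation (Section 6).

We then show that the exponentially small slack in this lower bound is real. For each fixed $H$, we give an algorithm that checks a small class against a large one in polynomially fewer than $d^2$ episodes, and thereby beats $T^{2/3}$.

## 2 RELATED WORK

**Black-Box Model Selection** Corralling (Agarwal et al., 2017; Pacchiano et al., 2020a), optimistic combination (Cutkosky et al., 2020) and regret balancing (Pacchiano et al., 2020b; Cutkosky et al., 2021) treat the base learners as black boxes. With ELEANOR as the base, they give rates such as $d_*T^{2/3}$ and $d_*^2\sqrt T$. Faster rates for linear contextual bandits come from estimating a squared error with about $\sqrt d$ samples (Kong and Valiant, 2018; Foster et al., 2019), but this requires a known exploratory policy. We use the same kind of statistic, and must learn an exploratory policy with fewer samples than policy optimization needs.

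**Lower Bounds** Our two-environment argument follows Lattimore (2015), and Pacchiano et al. (2020a) prove related bounds for black-box methods. Marinov and Zimmert (2021) determine the trade-off for finite policy classes, where the base regret scales with the square root of the complexity.

The closest results for linear classes are those of Zhu and Nowak (2022) for linear bandits and Modi et al. (2020) for nested partitions. Their exploration cost is linear in the dimension, so for bounds of the form $d_*T^\beta$ they give only $\beta\ge1/2$. Estimation of the optimal value in bandits is studied by Kong et al. (2020), Lee et al. (2023) and arXiv:2612.11476.

**Techniques** Our instance is a leaking chain, as in Wang et al. (2021). Each link is a bandit with a product action set, analyzed one coordinate at a time (see Lattimore and Szepesvári, 2020, Chapter 24). Our exploration routine borrows the confidence sets over sequences of value functions of Zanette et al. (2020), the zero-reward exploration of Chen et al. (2022), and the uncertainty weights of Zhou and Gu (2022).

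## 3 SETTING

We consider finite episodic MDPs with state layers $\mathcal S_1,\dots,\mathcal S_H$ and a fixed initial state $s_1$. Rewards lie in $[0,1]$, and each episode has total reward at most one. Other normalizations change regret by a factor of at most $H$. The regret is $\mathrm{Regret}_T=\sum_{t\le T}(V^*-V^{\pi_t})$.

Write $z=(s,u)$ for a state-action pair and $V_f(s)=\max_u f(s,u)$. On layer $h$, define

$$P_hf(z)=\mathbb E[V_f(s_{h+1})\mid z_h=z],\qquad \mathcal T_hf=r_h+P_hf,$$

with $P_H=0$. Let $\|f\|_h$ be the maximum of $|f|$ on layer $h$.

**Definition 1.** A linear class $\mathcal F$ is *complete* if, for every $h$ and $f\in\mathcal F$, the function $\mathcal T_hf$ agrees on layer $h$ with a member of $\mathcal F$.

A complete class is also closed under $P_h$, since $P_hf=\mathcal T_hf-\mathcal T_h0$. By John's theorem, the restriction to layer $h$ of a class of dimension at most $D$ can be parameterized as $f=\langle\theta,\phi\rangle$ with

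$$\|\phi(z)\|_2\le1,\qquad \|\theta\|_2\le\sqrt D\,\|f\|_h.\tag{1}$$

Our algorithm uses these coordinates. The symbols $\lesssim$ and $\widetilde O$ hide constants depending on $H$ and powers of $\log T$.

We use the following guarantee (Zanette et al., 2020, Theorem 1). *For a complete class of dimension $d\le T$, with probability at least $1-1/T$, ELEANOR has $\mathrm{Regret}_t\lesssim d\sqrt t$ for all $t\le T$.* Its regularity conditions follow from (1) by using the parameter sets $\{\|f\|_h\le H-h+1\}$ and rescaling by $H$.

**Problem Statement** The learner is given $T$ and linear classes $\mathcal F_1\subseteq\dots\subseteq\mathcal F_L$ of dimensions $1\le d_1\le\dots\le d_L$. As in Appendix C of Lee et al. (2021), there is an unknown smallest index $i_*$ such that $\mathcal F_i$ is complete for all $i\ge i_*$. Put $d_*=d_{i_*}$.

Let $\beta_H$ be the infimum of the $\beta$ for which some algorithm and some constant $C$ satisfy

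$$\mathbb E\,\mathrm{Regret}_T\le C\,d_*T^\beta$$

for all $T$ and all such problems of horizon $H$.

## 4 HARD INSTANCE AND MODEL SELECTION APPROACH

### 4.1 Hard instance

A *$(q,k)$-gate* has an unknown key $w\in[q]^k$ and actions $a\in[q]^k$. An attempt with action $a$ passes with probability

$$p(a,w)=\frac1q+\Big(1-\frac2q\Big)\frac{|\{i:a_i=w_i\}|}{k}.\tag{2}$$

Fix $H\ge2$ and an integer $d\ge(56H)^2$. For $h\in[H]$, set

$$y_h=28H\,d^{\frac23(3/4)^{H-h}},\qquad N_h=\frac{d^2}{32y_h^3}.$$

For $h<H$, set $q_h=\lceil y_h\rceil$ and $k_h=\lfloor d/q_h\rfloor$. Then $q_h\le2y_h\le d$ and $k_h\ge d/(2q_h)$. Direct calculation gives

$$N_h\le\frac{k_h^2}{q_h},\qquad \frac{N_h}{N_{h+1}}=\frac{y_h}{28H},\qquad N_H<1,\qquad N_1\ge N:=\frac{d^{a_H}}{10^6H^3}.\tag{3}$$

For keys $w=(w^1,\dots,w^{H-1})$ and a bit $b$, the MDP $\mathcal M_{w,b}$ has one live state in each layer and a sink in each layer after the first.

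- The live state of layer $h<H$ is a $(q_h,k_h)$-gate with key $w^h$. Passing leads to the next live state, and failing leads to the sink. Sinks lead to sinks.
- The initial state has two further actions, both leading to the sink. The action *safe* pays $1/2$, and *quit* pays $0$.
- The live state of layer $H$ is the *goal*. Its only action pays $b$. All other rewards are zero.

There are $d+2$ features, which do not depend on $(w,b)$. The first indicates *safe*. The second indicates *quit* or a sink. At a gate action $a$, the remaining features hold the one-hot encodings of $a_1,\dots,a_{k_h}$, divided by $\sqrt{k_h}$ and padded with zeros. The goal has the third unit vector as its feature vector. Let $\mathcal F_1$ be the span of the first feature and $\mathcal F_2$ the span of all of them.

On gate actions, both (2) and the constant function are linear in these features. Hence every $\mathcal M_{w,b}$ is a linear MDP in all $d+2$ features, and $\mathcal F_2$ is complete.

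If $b=0$, then $\mathcal F_1$ is also complete. Indeed, for $f\in\mathcal F_1$ we have $\mathcal T_1f=\frac12\mathbf 1\{\text{safe}\}$ and $\mathcal T_hf=0$ for $h\ge2$. In this case $d_*=1$ and $V^*=1/2$.

If $b=1$, then $d_*\le d+2$ and $V^*=\prod_{h<H}(1-1/q_h)\ge27/28$.

### 4.2 Algorithm

The instance suggests how to save samples. A gate that is passed often supplies data to the next layer. A gate that is passed rarely has low-variance outcomes, so it is cheaper to learn. Our exploration routine exploits this alternative in an arbitrary complete class. Set

$$\epsilon=\frac{10^{-H}}{24},\quad \beta=\frac23-\epsilon,\quad n=\lceil T^\beta\rceil,\quad D=T^{1-\beta},\quad \eta=T^{-3\epsilon},\quad K=D^{7/8}.$$

Let $\mathcal F$ be the largest given class of dimension at most $D$. Let $\mathcal F_0$ be the largest of dimension at most $1/\eta$. If there is no such class, use $\{0\}$.

**Algorithm 1 (Cover-Test-Combine).**

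1. For each target layer $\bar h\in[H]$, run $\mathrm{Cover}(\bar h)$, defined below, for $n$ episodes.
2. Fit value functions in $\mathcal F_0$ and test their residuals as in Section 4.3. Let $\hat\pi$ be their greedy policy. Set $B=T^\beta$ if the test accepts, and $B=T^\beta/\eta$ otherwise.
3. Create one base learner that always plays $\hat\pi$. For each $0\le j\le\lceil\log_2T\rceil$, create a copy of ELEANOR on the largest class of dimension at most $2^j$, if there is one.
4. In each remaining episode, run and update the base learner maximizing $(G+B)/m$. Here $m$ is its number of episodes so far and $G$ is its total reward. The ratio is infinite when $m=0$.

**The routine $\mathrm{Cover}(\bar h)$.** This routine ignores rewards. It maintains decreasing sets $\mathcal E_{t,h}$ of functions on the layers $h\le\bar h$, starting from $\mathcal E_{0,h}=\{f\in\mathcal F:\|f\|_h\le1\}$. In episode $t$, at state $s$ of layer $h\le\bar h$, it takes an action attaining

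$$U_{t,h}(s)=\max_u\ \max_{f\in\mathcal E_{t-1,h}}|f(s,u)|.$$

Later actions are arbitrary. At the target layer, it keeps the functions that are small on the data:

$$\mathcal E_{t,\bar h}=\Big\{f\in\mathcal E_{0,\bar h}:\sum_{\tau\le t}f(z_{\tau,\bar h})^2\le K\Big\}.$$

The other layers are updated backwards. Let $\rho_h=\eta^{10^{h-1}}$. For a fixed $h<\bar h$, abbreviate

$$\sigma=\rho_h^3,\qquad \gamma=\frac{D}{n\rho_h},\qquad \phi_t=\phi(z_{t,h}),\qquad U_t=U_{t,h+1}(s_{t,h+1}).$$

Define weights and matrices by

$$\omega_t=\min\Big\{1,\frac{\gamma}{\|\phi_t\|^2_{\Sigma_{t-1}^{-1}}}\Big\},\qquad \Sigma_t=\sigma I+\sum_{\tau\le t}\omega_\tau\phi_\tau\phi_\tau^\top,\qquad \Gamma_t=\sigma\Sigma_t+\sum_{\tau\le t}\omega_\tau U_\tau\phi_\tau\phi_\tau^\top.$$

Let $S_t(f,g)=\sum_{\tau\le t}\omega_\tau\phi_\tau\big(V_f(s_{\tau,h+1})-g(z_{\tau,h})\big)$. With $R_0=C_0D\log T$ for a large absolute constant $C_0$, the update is

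$$\mathcal E_{t,h}=\Big\{g\in\mathcal E_{t-1,h}:\ \|S_t(f,g)\|^2_{\Gamma_t^{-1}}\le R_0\text{ for some }f\in\mathcal E_{t,h+1}\Big\}.$$

All these sets are compact and contain zero. The matrix $\Gamma_t$ serves as an observable variance bound for all surviving functions at once. When the next layer has little uncertainty, $\Gamma_t$ is much smaller than $\Sigma_t$ in most directions.

### 4.3 Statistical test on Bellman residuals

Let $\mu_h$ be the law of $z_h$ under a uniformly chosen one of the $n$ policies played by $\mathrm{Cover}(h)$. For each $h$, collect four independent samples of $n$ transitions from $\mu_h$.

Fix in advance a $1/T$-net $\mathcal N_h$ of $\{f\in\mathcal F_0:\|f\|_h\le H-h+1\}$, with $\log|\mathcal N_h|\lesssim1/\eta$. Put $\hat f_{H+1}=0$. Working backwards, let $\hat f_h\in\mathcal N_h$ be the least-squares fit to $r_h+V_{\hat f_{h+1}}(s_{h+1})$ on the first sample.

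Let $\hat\Lambda$ be the average of $\phi\phi^\top$ on the second sample, where $\phi$ denotes the features of the large class $\mathcal F$. Set $W=(\hat\Lambda+\lambda I)^{-1}$ with $\lambda=C_0\log T/n$. Let $\hat\nu$ and $\hat\nu'$ be the averages of

$$\phi(z_h)\big(\hat f_h(z_h)-r_h-V_{\hat f_{h+1}}(s_{h+1})\big)$$

on the third and fourth samples. The test accepts if

$$Z_h:=n\,\hat\nu^\top W\hat\nu'\le D^{5/8}\qquad\text{for every }h.$$

## 5 MAIN RESULT

The first theorem says that an algorithm must either explore for nearly $d^2$ episodes when one feature suffices, or suffer linear regret when it does not.

**Theorem 1.** *Let $H\ge2$, $d\ge(56H)^2$ and $N=d^{a_H}/(10^6H^3)$. For every $T$ and every algorithm,*

$$\max_w\mathbb E_{\mathcal M_{w,0}}\mathrm{Regret}_T\ge\frac N8\qquad\text{or}\qquad\max_w\mathbb E_{\mathcal M_{w,1}}\mathrm{Regret}_T\ge\frac T5.$$

**Theorem 2.** *For every fixed $H$, Algorithm 1 satisfies*

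$$\mathbb E\,\mathrm{Regret}_T=\widetilde O\big(d_*\,T^{2/3-10^{-H}/24}\big).$$

**Corollary 1.** *For $H\ge2$, $\alpha\ge0$ and $\beta\in(0,1)$, a guarantee $\widetilde O(d_*^\alpha T^\beta)$ requires $\beta\ge a_H/(a_H+\alpha)$. Moreover,*

$$\frac23-\Big(\frac34\Big)^H\le\beta_H\le\frac23-\frac{10^{-H}}{24}.$$

The case $\beta=1/2$ shows that the square in the rate $d_*^2\sqrt T$ of regret balancing cannot be lowered uniformly in $H$ either.

Short horizons suffice for tightness. Take $T=d^3$ and $H=1+\lceil\log_{4/3}\log d\rceil$, so that $d^{a_H}\ge d^2/e^2$. Theorem 1 then gives an instance with regret $\Omega\big(d_*T^{2/3}/(\log\log T)^3\big)$.

| Form of guarantee | Lee et al. (2021) | Necessary as $H\to\infty$ |
|---|---|---|
| $d_*T^\beta$ | $\beta=2/3$ | $\beta\ge2/3$ |
| $T^{2/3}+d_*\sqrt T+d_*^\alpha$, constant gaps | $\alpha=3$ | $\alpha\ge3$ |
| $d_*\sqrt T+d_*^\alpha$, constant gaps | $\alpha=4$ | $\alpha\ge4$ |

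*Table 1: ECE's guarantees for base learners with regret $\widetilde O(d_i\sqrt T)$, and the limits from Corollaries 1 and 2.*

### 5.1 Proofs

We prove the lower bound here and derive the upper bound from three lemmas, whose proofs are in Appendix A.

#### 5.1.1 Proof of Theorem 1

**Lemma 1.** *Let $q\ge2$, and let the key of a $(q,k)$-gate be uniform. Any adaptive strategy making at most $m\le k^2/q$ attempts passes at most $7m/q$ times in expectation.*

*Proof.* We may assume the strategy is deterministic. Fix a coordinate $i$ and all other coordinates of the key. For $c\in[q]$, let $\mathbb P_c$ be the law of the transcript when $w_i=c$. Let $\mathbb P_0$ be its law when coordinate $i$ never counts as an agreement in (2). Let $X_c\le m$ be the number of attempts with $a_i=c$.

All passing probabilities lie in $[1/q,1-1/q]$. Those under $\mathbb P_0$ and $\mathbb P_c$ differ only when $a_i=c$, and then by at most $1/k$. The chain rule and the bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ give

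$$\sum_x\Big(\sqrt{\mathbb P_c(x)}-\sqrt{\mathbb P_0(x)}\Big)^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_c)\le\frac{2q}{k^2}\,\mathbb E_0X_c.$$

Pointwise, $\mathbb P_c\le2\mathbb P_0+2(\sqrt{\mathbb P_c}-\sqrt{\mathbb P_0})^2$. Therefore

$$\mathbb E_cX_c\le\Big(2+\frac{4qm}{k^2}\Big)\mathbb E_0X_c\le6\,\mathbb E_0X_c.$$

Since $\sum_cX_c\le m$, averaging over $c$ shows that coordinate $i$ agrees with the key in at most $6m/q$ attempts in expectation. Averaging over $i$ and using (2) proves the claim. ∎

Call an episode *exploratory* if its first action is not *safe*.

**Lemma 2.** *Let the keys be independent and uniform. For either value of $b$, any algorithm reaches the goal within its first $\lfloor N\rfloor$ exploratory episodes with probability at most $1/4$.*

*Proof.* Let $A_h$ be the event that more than $N_{h+1}$ of the first $\lfloor N_h\rfloor$ attempts at gate $h$ pass. The other keys are independent of $w^h$, so the algorithm and the other gates together form a randomized strategy for gate $h$. By Lemma 1, Markov's inequality and (3),

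$$\mathbb P(A_h)\le\frac{7N_h}{y_hN_{h+1}}=\frac1{4H}.$$

Suppose no $A_h$ occurs. By induction on $h$, the first $\lfloor N\rfloor$ exploratory episodes visit the live state of layer $h$ at most $N_h$ times. Since $N_H<1$, they miss the goal. ∎

To prove Theorem 1, suppose its first alternative fails, and draw $w$ uniformly. When $b=0$, each exploratory episode has regret $1/2$. By Markov's inequality, there are more than $N$ such episodes with probability at most $1/4$. Together with Lemma 2, this shows that the goal is never reached with probability at least $1/2$.

The two values of $b$ produce identical observations until the goal is reached, so the same holds when $b=1$. On that event the total reward is at most $T/2$, and it is always at most $T$. Averaged over $w$, the regret for $b=1$ is therefore at least

$$\frac{27}{28}T-\frac34T\ge\frac T5.\qquad∎$$

#### 5.1.2 Proof of Theorem 2

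We may assume that $T$ exceeds a constant depending on $H$. If $d_*>D$, the regret is at most $T\le d_*T^\beta$. Assume from now on that $d_*\le D$, so that $\mathcal F$ is complete.

For the final set produced by $\mathrm{Cover}(h)$ at its target layer, define

$$\Omega_h=\max_{f\in\mathcal E_{n,h}}\ \max_\pi\big|\mathbb E_\pi f(z_h)\big|.$$

The main step shows that a function that is small on the data has small mean under every policy, even though $n$ is polynomially smaller than $D^2$.

**Lemma 3.** *For every $h$, $\mathbb E\,\Omega_h\lesssim\eta$.*

This amount of coverage is enough for the test.

**Lemma 4.** *Let $A$ be the event that the test accepts. Then $\mathbb E[\mathbf 1_A(V^*-V^{\hat\pi})]\lesssim\eta$. If $\mathcal F_0$ is complete, then also $\mathbb P(A^c)\lesssim\eta$.*

The last lemma is a version of the biased index rules of Lattimore (2015) and Cutkosky et al. (2020).

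**Lemma 5.** *Run step 4 of Algorithm 1 for $T'$ episodes with $J$ base learners. Suppose that one of them earns at least $mv-R\sqrt m$ in its first $m$ episodes for every $m$, where $v\le1$. Then the total reward is at least $T'v-J(B+1)-R^2T'/(4B)$.*

Steps 1 and 2 use $5Hn\lesssim T^\beta$ episodes. Condition on their outcome. One copy of ELEANOR uses a complete class of dimension at most $2d_*$. By its guarantee and Azuma's inequality, it satisfies the hypothesis of Lemma 5 with $v=V^*$ and $R\lesssim d_*$, except with probability $O(1/T)$. Likewise, the learner playing $\hat\pi$ satisfies it with $v=V^{\hat\pi}$ and $R\lesssim1$. As $B\ge\sqrt T$, the conditional expected regret of step 4 is

$$\lesssim B+\min\big\{d_*^2T/B,\ T(V^*-V^{\hat\pi})\big\}.$$

*The test accepts.* By Lemma 4, this event contributes

$$\lesssim T^\beta+\min\{d_*^2T^{1-\beta},\,T\eta\}\le T^\beta+d_*\sqrt{T^{2-\beta}\eta}=(1+d_*)T^\beta.$$

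*The test rejects.* This event contributes

$$\lesssim\mathbb P(A^c)\,T^\beta/\eta+d_*^2\,\eta\,T^{1-\beta}.$$

The second term is at most $d_*D\eta T^{1-\beta}=d_*T^\beta$. If $d_*>1/\eta$, the first term is at most $d_*T^\beta$. Otherwise $\mathcal F_0$ is complete, and the first term is $\lesssim T^\beta$ by Lemma 4. ∎

#### 5.1.3 Proof of Corollary 1

Suppose an algorithm has regret $\widetilde O(d_*^\alpha T^\beta)$. Fix $0<s<a_H/\beta$, put $T=\lceil d^s\rceil$, and let $d\to\infty$. When $b=0$, the regret is $o(d^{a_H})$. The second alternative of Theorem 1 must then hold, which forces $\alpha+s\beta\ge s$. Letting $s\to a_H/\beta$ gives $\beta\ge a_H/(a_H+\alpha)$.

For $\alpha=1$,

$$\frac23-\frac{a_H}{a_H+1}=\frac{2(3/4)^{H-1}}{3(a_H+1)}\le\Big(\frac34\Big)^H.$$

The upper bound on $\beta_H$ is Theorem 2. ∎

## 6 INSTANCE-DEPENDENT BOUNDS

Theorem 2 of Lee et al. (2021) assumes that each base learner has regret $\mathcal R_i\sqrt t$ against the best value $V_i^*$ in its own policy class. There, $i_*$ is the first index maximizing $V_i^*$, and $\Delta_i=V^*_{i_*}-V_i^*$. For $\kappa\in\{1/3,1/2\}$ and fixed $L$, their bound is

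$$\widetilde O\Big(T^{1-\kappa}+\mathcal R_{i_*}\sqrt T+\mathcal R_{i_*}^{2/(1-\kappa)}\sum_{i<i_*}\Delta_i^{-(1+\kappa)/(1-\kappa)}\Big).$$

Our instance meets these assumptions with the greedy policy classes, if ties at the initial state favor *quit*. Every greedy policy of $\mathcal F_1$ plays *safe* or *quit*, so $V_1^*=1/2$. The learner that always plays *safe* therefore satisfies the assumption with $\mathcal R_1=1$. ELEANOR on $\mathcal F_2$ satisfies it with $\mathcal R_2\lesssim d$. If $b=0$, then $i_*=1$. If $b=1$, then $i_*=2$ and $\Delta_1\ge13/28$.

**Corollary 2.** *Let $\kappa\in(0,1/2]$, and fix $H$ with $a_H>2(1-\kappa)$. Suppose that, for some constant $c\ge0$, an algorithm has expected regret*

$$\widetilde O\Big(T^{1-\kappa}+\mathcal R_{i_*}\sqrt T+\mathcal R_{i_*}^{\alpha}\sum_{i<i_*}\Delta_i^{-c}\Big)$$

*on these instances. Then $\alpha\ge a_H/(1-\kappa)$.*

*Proof.* Take $2<s<a_H/(1-\kappa)$ and $T=\lceil d^s\rceil$, and let $d\to\infty$. When $b=0$, the sum is empty and the regret is $o(d^{a_H})$. By Theorem 1, some instance with $b=1$ has regret at least $T/5$. The first two terms of the guarantee are $o(T)$, so $\alpha\ge s$. ∎

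As $H$ grows, this lower bound tends to ECE's exponent $2/(1-\kappa)$.

Lee et al. also obtain better rates from a hypothetical gap estimator (their Assumption 1). After $m$ episodes it must have error at most $\Delta/C+\mathcal V/\sqrt m$, where $\Delta=V_2^*-V_1^*$ and $C>1$. The improvement requires $\mathcal V\ll\mathcal R_2$.

**Corollary 3.** *No procedure using at most $N$ episodes estimates $V^*$ to within $1/5$ with probability $2/3$ on every $\mathcal M_{w,b}$. A gap estimator with the above guarantee, holding with probability $2/3$ for each $m$, must have $\mathcal V\ge\frac15(1-1/C)\sqrt{\lfloor N\rfloor}$.*

*Proof.* With uniform keys, Lemma 2 shows that the laws of $\lfloor N\rfloor$ episodes under $b=0$ and $b=1$ are within total variation distance $1/4$. The two error probabilities of any test for $b$ therefore sum to at least $3/4$. Both $V^*$ and $\Delta$ change by more than $2/5$ with $b$, and $\Delta=0$ when $b=0$. An estimator violating either claim would give a test whose error probabilities sum to at most $2/3$. ∎

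At the horizon of order $\log\log d$ used after Corollary 1, this gives $\mathcal V\ge d/\mathrm{polylog}(d)$. The hypothesized speedup is therefore unavailable in general, even for linear MDPs.

## 7 CONCLUSION

For nested Bellman complete classes, the best regret exponent compatible with linear dependence on $d_*$ is $2/3-e^{-\Theta(H)}$. Among guarantees that hold for all horizons, ECE's worst-case exponent and its instance-dependent powers of the complexity are optimal.

The exact value of $\beta_H$ remains open, and our algorithm is not computationally efficient. The lower bound uses exponentially many actions and constant gaps, so it does not determine the best dependence on small gaps. Its regret conclusions also do not apply when $d_*$ is defined as the smallest dimension that represents the transitions.

## A OMITTED PROOFS

### A.1 Proof of Lemma 3

Fix the target layer $\bar h$, and put

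$$m_h=\frac1n\,\mathbb E\sum_{t\le n}U_{t,h}(s_{t,h}).$$

We show by backward induction that $m_h\lesssim\rho_h$. The parameters satisfy

$$\frac{D^2}n\le\frac1\eta\le\frac1{\rho_h},\qquad \rho_{h+1}=\rho_h^{10},\qquad \rho_h\ge\rho_H=T^{-1/80},\qquad \gamma\le1.$$

We use the elliptical potential inequality. If $A_t=cI+\sum_{\tau\le t}x_\tau x_\tau^\top$ in dimension at most $D$, with $\|x_\tau\|\le1$, then

$$\sum_{t\le n}\min\{1,\|x_t\|^2_{A_{t-1}^{-1}}\}\le2\log\frac{\det A_n}{\det A_0}\le2D\log(1+n/c).\tag{4}$$

**The target layer.** Take $c=1/D$ and $x_t=\phi(z_{t,\bar h})$. By (1), the parameter of any $f\in\mathcal E_{t-1,\bar h}$ satisfies $\|\theta\|^2_{A_{t-1}}\le K+1$. Thus

$$U_{t,\bar h}(s_{t,\bar h})\le\sqrt{K+1}\,\min\{1,\|x_t\|_{A_{t-1}^{-1}}\}.$$

By Cauchy–Schwarz, (4) and $\epsilon\le1/240$,

$$m_{\bar h}\lesssim\sqrt{KD/n}\le\eta^{-1/2}D^{-1/16}\le T^{3\epsilon/2-1/48}\le T^{-1/80}\le\rho_{\bar h}.$$

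Now fix $h<\bar h$, write $\rho=\rho_h$, and assume $m_{h+1}\lesssim\rho^{10}$. Let $\mathbb E_t$ condition on the history up to and including $z_{t,h}$. Put

$$p_t=\mathbb E_tU_t,\qquad \ell_t=\omega_t\|\phi_t\|^2_{\Sigma_{t-1}^{-1}}\le\gamma.$$

By (4), $\sum_t\ell_t\lesssim D$.

**Step 1: $\Gamma_t$ bounds the unobserved variances.** Define

$$M_t=\sum_{\tau\le t}\omega_\tau(p_\tau-U_\tau)\phi_\tau\phi_\tau^\top,\qquad \Phi_t=\big\|\Sigma_t^{-1/2}M_t\Sigma_t^{-1/2}\big\|_F^2.$$

The matrix $\Sigma_t$ is known before $U_t$ is drawn, so the cross term vanishes when we expand $\mathbb E_t\Phi_t$. Also, $\Sigma_t^{-1/2}\Sigma_{t-1}^{1/2}$ has operator norm at most one, and the conditional variance of $U_t\in[0,1]$ is at most $p_t$. Hence

$$\mathbb E_t\Phi_t\le\big\|\Sigma_t^{-1/2}M_{t-1}\Sigma_t^{-1/2}\big\|_F^2+\gamma^2p_t\le\Phi_{t-1}+\gamma^2p_t.$$

Stopping when $\Phi_t$ first exceeds $\sigma^2$ gives

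$$\mathbb P\Big(\max_{t\le n}\Phi_t>\sigma^2\Big)\le\frac{\gamma^2n\,m_{h+1}}{\sigma^2}\le\frac{m_{h+1}}{\rho^9}\lesssim\rho.$$

Outside this event, $M_t\preceq\sigma\Sigma_t$, and therefore

$$\sum_{\tau\le t}\omega_\tau p_\tau\phi_\tau\phi_\tau^\top\preceq\Gamma_t\qquad\text{for all }t\le n.\tag{5}$$

**Step 2: true backups are retained.** For fixed $f\in\mathcal E_{0,h+1}$ and a fixed vector $v$ with $\|v\|\le T^3$, put

$$\xi_\tau=V_f(s_{\tau,h+1})-P_hf(z_{\tau,h}),\qquad X_\tau=\omega_\tau\langle v,\phi_\tau\rangle\xi_\tau.$$

For all real $x$, we have $e^{x-x^2/2}\le1+x+x^2/2$. As in Bercu and Touati (2008), it follows that

$$\exp\Big(\sum_{\tau\le t}\big[X_\tau-\tfrac12X_\tau^2-\tfrac12\mathbb E_\tau X_\tau^2\big]\Big)$$

is a supermartingale. Apply Ville's inequality on $T^{-10}$-nets for $f$ and $v$, which contain $T^{O(D)}$ pairs. Moving to the nearest pair changes the exponent by at most one. Thus, with probability at least $1-1/T$, simultaneously for all $t,f,v$,

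$$\langle v,S_t(f,P_hf)\rangle\le\frac12\sum_{\tau\le t}\big(X_\tau^2+\mathbb E_\tau X_\tau^2\big)+C_1D\log T,\tag{6}$$

where $C_1$ is an absolute constant. The conditional moments are computed with $f$ and $v$ held fixed. Because (6) is uniform, we may then substitute data-dependent choices.

Let $E_h$ be the event that (5) and (6) hold, so $\mathbb P(E_h^c)\lesssim\rho$. Take $f\in\mathcal E_{t,h+1}$. The sets are decreasing, so $|V_f|\le U_{\tau,h+1}$ at every state, for every $\tau\le t$. Hence $\xi_\tau^2\le2U_\tau+2p_\tau$ and $\mathbb E_\tau\xi_\tau^2\le p_\tau$. Since $\omega_\tau^2\le\omega_\tau$, on $E_h$ we obtain

$$\langle v,S_t(f,P_hf)\rangle\le\tfrac52\|v\|^2_{\Gamma_t}+C_1D\log T.$$

Choose $v=\Gamma_t^{-1}S_t(f,P_hf)/5$, whose norm is at most $n/\sigma^2\le T^3$. For $C_0\ge10C_1$, this yields

$$\|S_t(f,P_hf)\|^2_{\Gamma_t^{-1}}\le R_0\qquad\text{for all }t\le n\text{ and }f\in\mathcal E_{t,h+1}.\tag{7}$$

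**Step 3: a one-step bound.** Work on $E_h$. Let $g\in\mathcal E_{t-1,h}$, and let $f\in\mathcal E_{t-1,h+1}$ witness its membership. For $t=1$, any $f$ will do. By completeness and (1), $g-P_hf=\langle\theta,\phi\rangle$ with $\|\theta\|\le2\sqrt D$. Moreover,

$$S_{t-1}(f,P_hf)-S_{t-1}(f,g)=(\Sigma_{t-1}-\sigma I)\theta.$$

Since $\Gamma_{t-1}\succeq\sigma^2I$, the bound (7) gives

$$\|\Sigma_{t-1}\theta\|_{\Gamma_{t-1}^{-1}}\le2\sqrt{R_0}+\|\theta\|\le3\sqrt{R_0}.$$

We also have $|P_hf(z_{t,h})|\le p_t$. By Cauchy–Schwarz and the choice of action,

$$U_{t,h}(s_{t,h})\le p_t+3\sqrt{R_0}\,c_t,\qquad\text{where }c_t=\|\Sigma_{t-1}^{-1}\phi_t\|_{\Gamma_{t-1}}.\tag{8}$$

**Step 4: summation.** The Sherman–Morrison formula gives

$$\omega_tc_t^2=(1+\ell_t)\operatorname{tr}\big(\Gamma_{t-1}(\Sigma_{t-1}^{-1}-\Sigma_t^{-1})\big).$$

These traces are nonnegative and $\ell_t\le1$. Summing by parts,

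$$\begin{aligned}\sum_t\omega_tc_t^2&\le2\operatorname{tr}(\Gamma_0\Sigma_0^{-1})+2\sum_t\operatorname{tr}\big((\Gamma_t-\Gamma_{t-1})\Sigma_t^{-1}\big)\\&\le2\sigma D+2\sum_t(\sigma+U_t)\ell_t\ \lesssim\ \sigma D+\gamma\sum_tU_t.\end{aligned}$$

Every episode with $\omega_t<1$ has $\ell_t=\gamma$, so the number of such episodes is $\lesssim D/\gamma=n\rho$. For these episodes, and on $E_h^c$, bound $U_{t,h}$ by one. For the others, use (8). Cauchy–Schwarz and Jensen's inequality give

$$m_h\lesssim\rho+m_{h+1}+\sqrt{\frac Dn\big(\sigma D+\gamma n\,m_{h+1}\big)}=\rho+m_{h+1}+\sqrt{\frac{D^2}n\Big(\rho^3+\frac{m_{h+1}}\rho\Big)}\lesssim\rho.$$

This completes the induction.

**Conclusion.** Take $f_{\bar h}\in\mathcal E_{n,\bar h}$, and define $f_h=P_hf_{h+1}$ for $h<\bar h$. By completeness, $f_h\in\mathcal E_{0,h}$. On $\bigcap_{h<\bar h}E_h$, backward induction with (7) shows that $f_h\in\mathcal E_{t,h}$ for all $t$ and $h$. By dynamic programming,

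$$\max_\pi\mathbb E_\pi f_{\bar h}(z_{\bar h})=V_{f_1}(s_1)\le\frac1n\sum_tU_{t,1}(s_1).$$

The set $\mathcal E_{n,\bar h}$ is symmetric, and $\Omega_{\bar h}\le1$ always. Therefore

$$\mathbb E\,\Omega_{\bar h}\le m_1+\sum_{h<\bar h}\mathbb P(E_h^c)\lesssim\eta.\qquad∎$$

### A.2 Proof of Lemma 4

Let $e_h=\hat f_h-\mathcal T_h\hat f_{h+1}$. On layer $h$ it belongs to $\mathcal F$, and $\|e_h\|_h\le2H$. For a fixed $h$, put

$$\Lambda=\mathbb E_{\mu_h}\phi\phi^\top,\qquad \nu=\mathbb E_{\mu_h}[e_h\phi],\qquad \chi=n\,\mathbb E_{\mu_h}e_h^2,\qquad \zeta=n\,\nu^\top W\nu.$$

**Moments of the statistic.** We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite matrices, each of norm at most $r$, in dimension at most $D$. If the sum has mean $I$, then it lies between $I/2$ and $2I$ except with probability $2De^{-1/(8r)}$.

After whitening by $\Lambda+\lambda I$, the matrix $\hat\Lambda+\lambda I$ is such a sum with $r\le2/(n\lambda)$. With probability at least $1-1/T$, therefore,

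$$\tfrac12(\Lambda+\lambda I)\preceq W^{-1}\preceq2(\Lambda+\lambda I).\tag{9}$$

Condition on the Cover runs and on the first two samples at every layer, and assume (9). The vectors $\hat\nu,\hat\nu'$ are independent, with mean $\nu$ and covariance $Q\preceq4H^2\Lambda/n$. Thus $\mathbb EZ_h=\zeta$, and

$$\operatorname{Var}Z_h=n^2\big(\operatorname{tr}((WQ)^2)+2\nu^\top WQW\nu\big)\lesssim D+\zeta.\tag{10}$$

Write $e_h=\langle\theta,\phi\rangle$ with $\|\theta\|^2\le4H^2D$, so that $\nu=\Lambda\theta$. From (9) and the inequality $(\theta^\top\nu)^2\le(\nu^\top W\nu)(\theta^\top W^{-1}\theta)$, we get

$$\frac{\chi^2}{2\chi+8H^2n\lambda D}\le\zeta\le2\chi.\tag{11}$$

**A complete small class is accepted.** Suppose $\mathcal F_0$ is complete. Then $\mathcal T_h\hat f_{h+1}$ is within $1/T$ of $\mathcal N_h$. Given the Cover runs, the sample used to fit $\hat f_h$ is independent of $\hat f_{h+1}$. The usual Bernstein bound for bounded least squares over a finite class gives, with probability at least $1-1/T$,

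$$\chi=O\big(n/T^2+H^2\log(T|\mathcal N_h|)\big)\lesssim1/\eta.$$

By (11), $\zeta\le D^{5/8}/2$ for large $T$. Chebyshev's inequality and (10) give $\mathbb P(Z_h>D^{5/8})\lesssim D^{-1/4}\le\eta$. A union bound over $h$ proves $\mathbb P(A^c)\lesssim\eta$.

**An accepted policy is nearly optimal.** Now let $\mathcal F_0$ be arbitrary. Any random variable $X\in[0,1]$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$. Apply this conditionally along the episodes of $\mathrm{Cover}(h)$, with $X=(f-\mathcal T_hf')^2(z_{t,h})/(4H^2)$. Take a union bound over $(f,f')\in\mathcal N_h\times\mathcal N_{h+1}$, where $\mathcal N_{H+1}=\{0\}$. With probability at least $1-1/T$,

$$\sum_{t\le n}e_h(z_{t,h})^2\le2\chi+4H^2\log\big(T|\mathcal N_h||\mathcal N_{h+1}|\big)\le2\chi+K/2.$$

If the left side exceeds $K$, then $\chi\ge K/4$, and (11) gives $\zeta\gtrsim K^2/D=D^{3/4}$. By (10) and Chebyshev's inequality, the test then accepts with conditional probability $\lesssim(D+\zeta)/\zeta^2\lesssim D^{-1/2}\le\eta$.

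Consequently, outside an event of probability $\lesssim\eta$, acceptance implies that $e_h/(2H)$ lies in the final target set of $\mathrm{Cover}(h)$ for every $h$. Telescoping the residuals along an optimal policy $\pi^*$ and along the greedy policy $\hat\pi$ then gives

$$V^*-V^{\hat\pi}\le\sum_h\big(\mathbb E_{\hat\pi}e_h(z_h)-\mathbb E_{\pi^*}e_h(z_h)\big)\le4H\sum_h\Omega_h.$$

Taking expectations and applying Lemma 3 proves the claim. ∎

### A.3 Proof of Lemma 5

After $m\ge1$ plays, the distinguished learner has index at least

$$v-\frac R{\sqrt m}+\frac Bm\ \ge\ v':=v-\frac{R^2}{4B}.$$

Every selected learner therefore has index at least $v'$ when it is selected. Suppose learner $j$ is played $m_j\ge1$ times in total. Its index just before its last play shows that its total reward is at least $(m_j-1)v'-B$. This also holds trivially when $m_j=1$. Summing over $j$ and using $v'\le1$ gives total reward at least $T'v'-J(B+1)$. ∎
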